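# Minimax Rates of Conditional Diffusion Transformers at Every Probability Scale: Approximation, Estimation and Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a conditional diffusion transformer (DiT) reproduces the probability of each event. The conditional density is only assumed to be $\beta$-Hölder with a Gaussian tail. It may vanish, and both $\beta>0$ and the label distribution are arbitrary. Let $D$ be the total dimension of data and label. We show that one DiT, trained on $n$ samples without knowledge of $\beta$, reproduces every event of probability $u$ with error
$$\widetilde O\big((u/n)^{\beta/(2\beta+D)}+n^{-\beta/(\beta+D)}\big),$$
simultaneously over all events. This is minimax optimal up to logarithms for every $u\ge n^{-\beta/(\beta+D)}$, and below that threshold no method has vanishing relative error. The case $u=1$ is the minimax total variation rate, which Hu et al. (2024) left open for conditional DiTs. The network is drawn from a Gibbs distribution on the classifier-free denoising loss. For the empirical loss minimizer we obtain the minimax score risk. The Gibbs network also adapts to an unknown latent subspace.

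## 1 Introduction

We determine, up to logarithms, the statistical rates of conditional DiTs on generic Hölder data, for common and rare events alike.

Our starting point is Theorem 3.4 of Hu, Wu, Lee, Huang, Chen and Liu (2024). It bounds the total variation (TV) error by $\widetilde O(n^{-\beta/(2\nu(\beta+D))})$, where the factor $\nu$ comes from transformer weight norms. They claim minimax optimality only without labels, under a density lower bound, and for a special value of a similar factor. On the same generic class, Fu et al. (2024) obtain $\widetilde O(n^{-\beta/(4(\beta+D))})$ with ReLU networks. The other optimal TV rates for diffusion models that we know of need a density lower bound, or else $\beta\le2$ and no labels (Appendix A).

Even an optimal TV bound allows a generator to omit an entire event of probability $n^{-\beta/(2\beta+D)}$. We therefore prove a bound that shrinks with the probability of the event. Write
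$$D=d_x+d_y,\qquad b=\frac{\beta}{2\beta+D},\qquad u_n=n^{-\frac{\beta}{\beta+D}},\qquad\text{so that } (u_n/n)^b=u_n .$$

**Table 1: Rates for generic Hölder data**, without logarithms. Here $t_0$ is the early stopping time. In Hu et al., $\nu=\nu_1-1$ in Theorem 3.4 and $\nu=\nu_4+1$ in its fixed-dimension corollary.

| Result | Score risk | TV | Events of probability $\le u$, for $u\in[u_n,1]$ |
|---|---|---|---|
| Hu et al. (2024), DiT | $t_0^{-1}u_n^{1/\nu_1}$ | $u_n^{1/(2\nu)}$ | TV bound only |
| Fu et al. (2024), ReLU | $t_0^{-1}u_n$ | $u_n^{1/4}$ | TV bound only |
| Theorem 3.4, DiT minimizer | $u_n$ | $u_n^{1/2}$ | $(uu_n)^{1/2}$ |
| **Theorems 3.2 and 3.3, Gibbs DiT** | $u_n$ | $n^{-b}$ | $(u/n)^b$ |
| Theorem 3.5, lower bound | $u_n$ | $n^{-b}$ | $(u/n)^b$ |

**Contributions.**

- **Local score approximation.** A short sequence of blocks, appended to any DiT, makes its output accurate where the density is high and leaves it unchanged elsewhere (Theorem 3.1).
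- **Local score estimation.** This yields an oracle inequality on each density superlevel set that involves only the complexity of the score on that set (Theorem 3.2).
- **Optimality at every scale.** A stopped Girsanov argument converts the local bounds into our main result (Theorem 3.3). Theorem 3.5 matches it. It also shows that the usual route, a global score bound followed by Pinsker's inequality, loses a polynomial factor.

**Organization.** Section 2 sets up the model. Sections 3 and 4 state the results for conditional and latent DiTs. Related work, limitations and full proofs are in the appendix.

**Notations.** Dimensions are fixed and $n$ is large. Constants $C$, and those hidden in $\lesssim$, depend only on the dimensions and the parameters of the assumptions. We write $\widetilde O(a)$ for a quantity at most $Ca\log^Cn$. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{clip}_R$ is projection onto $[-R,R]$ in each coordinate. For probability measures, set
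$$\Delta_u(\widehat P,P)=\sup\{|\widehat P(E)-P(E)|:\ P(E)\le u\}.$$
Thus $\Delta_1$ is the TV distance.

## 2 Background and Preliminaries

### 2.1 Conditional Diffusion and Classifier-Free Training

We observe $n$ i.i.d. pairs $(x_{0,i},y_i)$. The label $y$ has an arbitrary law $\mu$ on $[0,1]^{d_y}$, and $x_0\sim P_0(\cdot|y)$ on $\mathbb R^{d_x}$. The forward process $dx_t=-\frac12x_t\,dt+dW_t$ satisfies
$$x_t=\alpha_tx_0+\sigma_t\xi,\qquad \alpha_t=e^{-t/2},\quad\sigma_t^2=1-e^{-t},\quad\xi\sim N(0,I).$$
Its conditional law and density are $P_t(\cdot|y)$ and $p_t(\cdot|y)$. Put $p_t(\cdot|\emptyset)=\int p_t(\cdot|y)\,d\mu(y)$. Throughout,
$$t_0=n^{-2},\qquad T=2\log n,\qquad\Lambda=\int_{t_0}^T\sigma_t^{-2}dt\le4\log n .$$

A training input is $z=(x_t,c,t)$. The time $t$ has density $1/(\Lambda\sigma_t^2)$ on $[t_0,T]$. The masked label $c$ equals $y$ or $\emptyset$ according to a fair coin. The time, the coin and $\xi$ are independent of one another and of the data. For $z=(x,c,t)$ write
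$$p(z)=p_t(x|c),\qquad f^*(z)=\mathbb E[\xi\mid z]=-\sigma_t\nabla\log p_t(x|c).$$

Given a score estimate $s$, the generated law $\widehat P(\cdot|y)$ is that of $Y_{T-t_0}$, where
$$dY_r=\big[\tfrac12Y_r+s(Y_r,y,T-r)\big]dr+dW_r,\qquad Y_0\sim N(0,I).\tag{2.1}$$
This is the sampler analyzed by Hu et al. (2024).

### 2.2 Conditional DiT Networks

We use in-context conditioning (Peebles and Xie, 2023). The vector $x$ is cut into $L$ patch tokens. One further token holds $(y,1)$, or $0$ when the label is masked, and another holds $t$.

Each token has two kinds of channels. The *input channels* carry its zero-padded data and a one-hot position code. The *working channels* start at zero. They consist of $d_x/L$ output channels and a fixed number of scratch channels, namely the absolute constant needed in Lemma B.2.

**Definition 2.1 (Transformer Class).** A block applies the following maps to the token matrix $Z$, in order:
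$$Z\mapsto Z+W_OW_VZ\,\mathrm{Softmax}\big[(W_KZ)^\top W_QZ\big],\qquad Z\mapsto Z+W_2\,\mathrm{ReLU}(W_1Z+\mathbf b_1)+\mathbf b_2 .$$
It has one head of size one and MLP width four. All weights and biases lie in $\{0,\pm\frac12,\pm1\}$, and the block writes only to working channels. Let $\mathfrak B$ be the finite set of such blocks.

A network is a finite word $\theta$ over $\mathfrak B$, of depth $|\theta|$. The word $\theta w$ runs $\theta$ and then $w$. The noise predictor $f_\theta(z)$ is the flattened output of the patch tokens, passed through $\mathrm{clip}_R$ with $R=\lceil4\sqrt{\log n}\rceil$. The score is $s_\theta=-f_\theta/\sigma_t$.

The block shape is that of the class $\mathcal T^{1,1,4}$ in Hu et al. (2024).

**Definition 2.2 (Gibbs DiT).** Draw one pair $(z_i,\xi_i)$ from each observation, and let $\bar\xi_i=\mathrm{clip}_R(\xi_i)$. Put $M=\sqrt{d_x}R$, $\eta=1/(32M^2)$ and $\kappa=\log(4|\mathfrak B|)$. The Gibbs DiT $\hat\theta$ is a single draw from
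$$\rho(\theta)\propto\exp\Big(-\eta\sum_{i=1}^n\|f_\theta(z_i)-\bar\xi_i\|^2-\kappa|\theta|\Big).$$

This estimator depends only on the data, $n$ and the token layout.

## 3 Statistical Limits of Conditional DiTs

Let $\mathcal H^\beta(B)$ contain the functions on $\mathbb R^{d_x}\times[0,1]^{d_y}$ whose derivatives up to order $k_1=\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $k_1$ are $(\beta-k_1)$-Hölder with constant $B$. We use the two data assumptions of Fu et al. (2024) and Hu et al. (2024).

**Assumption 3.1 (Generic Hölder Data).** $p_0\in\mathcal H^\beta(B)$, and $p_0(x|y)\le C_1e^{-C_2\|x\|^2/2}$ for all $x,y$.

**Assumption 3.2 (Stronger Hölder Data).** $p_0(x|y)=e^{-C_2\|x\|^2/2}g(x,y)$, where $g\in\mathcal H^\beta(B)$ and $g\ge C_3>0$.

Assumption 3.2 implies Assumption 3.1 with other constants. It is used only in Theorem 3.4(ii).

### 3.1 Score Approximation on Superlevel Sets

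**Theorem 3.1 (Approximation by Appended Blocks).** Suppose Assumption 3.1 holds, $\lambda\le1$ and $n^{-2}\le\delta\le\lambda/4$. There are a word $w$ of length $\widetilde O(\delta^{-D/\beta})$, sets of inputs $A_0\subset A$, and a function $f^\circ$ such that, for **every** network $\theta$,
$$f_{\theta w}=f^\circ\ \text{ on }A_0,\qquad f_{\theta w}=f_\theta\ \text{ outside }A.\tag{3.1}$$
Moreover $\{p(z)>\lambda\}\subset A$, $\Pr(z\in A\setminus A_0)\le n^{-2}$, and
$$\mathbb E\big[\mathbf 1_{A_0}\|f^\circ-f^*\|^2\big]=\widetilde O(\delta^2/\lambda).$$

*Proof Sketch.* **Step 1.** Diffused local polynomials approximate $p$ and $pf^*$ within $\delta$. **Step 2.** A program with polylogarithmic memory evaluates them, and the appended blocks run this program. **Step 3.** The blocks overwrite the old output only if the computed density is at least $\lambda/2$. Appendix B has the full argument.

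### 3.2 Score Estimation and Distribution Estimation

**Definition 3.1 (Superlevel Score Risk).** For $\lambda\ge0$, let
$$\mathcal R_\lambda(s;y)=\int_{t_0}^T\int_{\{x:\,p_t(x|y)>\lambda\}}\|s(x,y,t)-\nabla\log p_t(x|y)\|^2\,p_t(x|y)\,dx\,dt .$$

The score risk of Hu et al. (2024) is $\mathbb E_y\mathcal R_0/(T-t_0)$. In the theorems below, $\mathbb E$ averages over training and over an independent label $y\sim\mu$.

**Theorem 3.2 (Score Estimation at Every Density Level).** Under Assumption 3.1, uniformly in $\lambda\in[u_n,1]$,
$$\mathbb E\,\mathcal R_\lambda(s_{\hat\theta};y)=\widetilde O\big(\lambda^{-1}(\lambda/n)^{2b}\big).$$
In addition, $\mathbb E\,\mathcal R_0(s_{\hat\theta};y)=\widetilde O(u_n)$ and $\mathbb E|\hat\theta|=\widetilde O(n^{D/(\beta+D)})$.

*Proof Sketch.* Condition on the training pairs outside $A$. By (3.1), appending $w$ does not change their loss. The Gibbs law built from those pairs therefore gives mass at least $e^{-\kappa|w|}$ to networks that are accurate on $A_0$. It then serves as a prior for the pairs inside $A$. See Appendix C.

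Our main result follows.

**Theorem 3.3 (Distribution Estimation at Every Probability Scale).** Under Assumption 3.1, for every $\beta>0$ and every $\mu$, the law generated by the Gibbs DiT satisfies
$$\mathbb E\left[\sup_{E\subset\mathbb R^{d_x}\text{ Borel}}\frac{|\widehat P(E|y)-P_0(E|y)|}{\big(P_0(E|y)/n\big)^{\frac{\beta}{2\beta+D}}+n^{-\frac{\beta}{\beta+D}}}\right]\le C\log^Cn .$$
In particular, $\mathbb E\,\Delta_u(\widehat P(\cdot|y),P_0(\cdot|y))=\widetilde O((u/n)^b)$ for all $u\in[u_n,1]$, and
$$\mathbb E\,\mathrm{TV}\big(\widehat P(\cdot|y),P_0(\cdot|y)\big)=\widetilde O\big(n^{-\frac{\beta}{2\beta+d_x+d_y}}\big).$$

*Proof Sketch.* **Step 1.** The true path reaches density level $\lambda$ with probability $\widetilde O(\lambda)$. **Step 2.** We stop the likelihood ratio of the true and learned paths at dyadic density levels. Level $\lambda$ then changes an event of probability $u$ by about $\sqrt{(u\wedge\lambda)\mathcal R_\lambda}$. **Step 3.** By Theorem 3.2, each of these $O(\log n)$ terms is $\widetilde O((u/n)^b)$. See Appendix D.

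**Remark 3.1 (Rare Events).** An event of probability $u\ge u_n$ has relative error $\widetilde O((u_n/u)^{1-b})$. Hence all events polynomially more likely than $u_n$ are generated at asymptotically the right frequency.

We also sharpen the rates for the training rule of Hu et al. (2024). Up to a factor independent of $\theta$, their empirical loss is
$$\widehat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^n\mathbb E\big[\|f_\theta(z)-\xi\|^2\mid x_0=x_{0,i},\,y=y_i\big].$$

**Theorem 3.4 (Empirical Loss Minimizer).** Let $\check\theta$ minimize $\widehat{\mathcal L}$ over $|\theta|\le m$, and let $C$ be a large enough constant.

(i) Under Assumption 3.1, take $m=\lceil n^{D/(\beta+D)}\log^Cn\rceil$. Then $\mathbb E\mathcal R_0(s_{\check\theta};y)=\widetilde O(u_n)$, and $\mathbb E\Delta_u=\widetilde O(\sqrt{uu_n})$ for $u\in[u_n,1]$.

(ii) Under Assumption 3.2, take $m=\lceil n^{D/(2\beta+D)}\log^Cn\rceil$. Then $\mathbb E\mathcal R_0(s_{\check\theta};y)=\widetilde O(n^{-2b})$ and $\mathbb E\,\mathrm{TV}=\widetilde O(n^{-b})$.

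The proof is in Appendix D.3.

### 3.3 Minimax Optimality

**Theorem 3.5 (Lower Bounds).** Let $\mu$ be uniform, and let $B,C_1$ exceed a constant depending on $\beta,d_x,d_y,C_2$. Take suprema over Assumption 3.1 and infima over all estimators, randomized or not. Uniformly in $u\in(0,1]$,
$$\inf_{\widehat P}\sup_{p_0}\mathbb E\,\Delta_u\big(\widehat P(\cdot|y),P_0(\cdot|y)\big)\gtrsim\min\{u,(u/n)^b\}.$$
Moreover, $\inf_{\hat s}\sup_{p_0}\mathbb E\,\mathcal R_0(\hat s;y)\gtrsim u_n$.

The proof is in Appendix E. The minimum equals $(u/n)^b$ for $u\ge u_n$, which matches Theorem 3.3. For $u\le u_n$ it equals $u$, so relative error cannot vanish there.

**Remark 3.2 (Comparing with Global Bounds).** At our stopping time, the Pinsker bound $\sqrt{\mathbb E\mathcal R_0}$ cannot be uniformly better than $n^{-\beta/(2\beta+2D)}$, whatever the estimator. Even an optimal score bound and an optimal TV bound together give only $\min\{\sqrt{uu_n},n^{-b}\}$, through (D.1). This is polynomially larger than $(u/n)^b$ for every $u=n^{-a}$ strictly between $u_n$ and $1$.

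## 4 Latent Conditional DiTs

**Assumption 4.1 (Linear Latent Space).** We have $x_0=U\zeta_0$ for an unknown $U\in\mathbb R^{d_x\times d_0}$ with orthonormal columns and $d_0\ge1$. The conditional law $P_0^\zeta(\cdot|y)$ of $\zeta_0$ satisfies Assumption 3.1 on $\mathbb R^{d_0}$.

The estimator is unchanged and is given neither $U$ nor $d_0$.

**Theorem 4.1 (Latent Distribution Estimation).** Under Assumption 4.1, define $b$ and $u_n$ with $D=d_0+d_y$. Then Theorem 3.3 holds for the pair $U^\top_\#\widehat P(\cdot|y)$ and $P_0^\zeta(\cdot|y)$. Moreover,
$$\mathbb E\,\widehat P\big(\|(I-UU^\top)x\|>M/n\ \big|\ y\big)=\widetilde O(u_n).$$

The proof is in Appendix F. Theorem 3.5 in dimension $d_0$ shows that the first bound is optimal up to logarithms, even when $U$ is known.

## 5 Discussion and Conclusion

Low-density regions make the global score risk of order $u_n$, but the sampler seldom visits them. We use this in two steps. The Gibbs DiT learns each superlevel set at the rate set by that region alone. The sampler's error then weights each level by the probability of reaching it. Together these give one conditional DiT that is nearly minimax from events of constant probability down to the threshold $u_n$.

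# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Rates of diffusion models.** Oko et al. (2023) introduced minimax analysis of diffusion models, and Dou et al. (2024) removed the logarithms. Tang et al. (2025) and Zhu (2026) obtain nearly optimal conditional rates, as do Fu et al. (2024) under Assumption 3.2. All of these results assume a density lower bound. Theorem 3.4(ii) is the transformer analogue of the last one.

Without a lower bound, Zhang et al. (2024), Cai and Li (2025), Fu and Lee (2025), and Gao and Jiao (2026) treat unconditional TV estimation for smoothness at most two. Fu et al. (2026) prove optimality of DiTs for a different problem, generation from demonstrations. The last two papers also use one noise draw per observation.

**Low-density estimation.** The shape of our rate is known for classical estimators. Patschkowski and Rohde (2016) obtain density-dependent pointwise rates for kernel estimators, with the same threshold. The exponent of $u_n$ also appears in Birgé's (1986) Hellinger rates. Our contribution is that a diffusion model attains these rates for all events at once.

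**Techniques.** Diffused local polynomials come from Oko et al. (2023) and Fu et al. (2024). Bit extraction is due to Bartlett et al. (1998), and the stack encoding to Siegelmann and Sontag (1995). Global oracle inequalities for Gibbs estimators are standard (Catoni, 2007; Steffen and Trabs, 2022). Hoffmann et al. (2015) compare posterior masses through an injection of parameters. Girsanov bounds for diffusion samplers follow Chen et al. (2023b), and stopping a density process is classical (Jacod and Shiryaev, 2003, Chapter V).

To our knowledge, the local oracle inequality by appended blocks (Lemma C.2) and the density-level sampler bound (Lemmas D.1 and D.2) are new.

### A.2 Limitations

- Theorem 3.3 concerns the Gibbs DiT. For the minimizer we prove only Theorem 3.4. We give no efficient algorithm for either.
- Our class differs from that of Hu et al. (2024): it has discrete weights, protected input channels and scratch channels. The approximants have polynomial depth, rely on exact arithmetic, and use attention only for averaging.
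- Dimensions are fixed and logarithms are not optimized. The sampler runs in continuous time with the plain conditional score.

## B Proof of Theorem 3.1

### B.1 Auxiliary Lemmas

By the tail bound, choose $\mathcal K=[-K,K]^{d_x}$, with integer $K\asymp\sqrt{\log n}$, such that for all $t\ge0$ and all $c$,
$$\Pr(x_t\notin\mathcal K\mid c)\le n^{-4},\qquad p_0(\cdot|c)\le n^{-4}\ \text{ outside }\mathcal K .$$
Its volume is $|\mathcal K|=\widetilde O(1)$. Let $\bar\xi=\mathrm{clip}_R(\xi)$ and $\bar f(z)=\mathbb E[\bar\xi\mid z]$.

**Lemma B.1 (Basic Estimates).**

(a) $\mathbb E\|\bar f-f^*\|^2\le\mathbb E\|\bar\xi-\xi\|^2\le d_xn^{-8}$. For any $f$, $\|\mathrm{clip}_Rf-f^*\|\le\|f-f^*\|+2\|\bar f-f^*\|$.

(b) $\|f^*(z)\|^2\le\mathbb E[\|\xi\|^2\mid z]\le-2\log\big((2\pi\sigma_t^2)^{d_x/2}p(z)\big)$.

(c) $\Pr(p(z)\le\lambda)\le\lambda|\mathcal K|+n^{-4}$.

(d) $\epsilon_n:=\sup_y\big[\mathrm{TV}(P_0,P_{t_0})+\mathrm{TV}(P_T,N(0,I))\big]=\widetilde O(n^{-(\beta\wedge1)})=o(u_n)$, where the laws are conditional on $y$.

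*Proof.* (a) Use Jensen's inequality and $\mathbb E(|\xi_1|-R)_+^2\le e^{-R^2/2}$. Since $\bar f$ takes values in the cube, $\|\mathrm{clip}_Rf-\bar f\|\le\|f-\bar f\|$.

(b) Bayes' formula gives $\mathbb E[e^{\|\xi\|^2/2}\mid z]=1/((2\pi\sigma_t^2)^{d_x/2}p(z))$. Apply Jensen's inequality, as in Jiang and Zhang (2009).

(c) Integrate separately over $\mathcal K$ and its complement.

(d) We have $p_t(x|y)=\alpha_t^{-d_x}\mathbb E\,p_0((x-\sigma_t\xi)/\alpha_t\mid y)$ and $\sigma_{t_0}\le1/n$. Hölder continuity gives $|p_{t_0}-p_0|\lesssim n^{-(\beta\wedge1)}$ on $\mathcal K$, and both laws put mass at most $n^{-4}$ outside it. By convexity, $\mathrm{KL}(P_T\|N(0,I))\lesssim\alpha_T^2=n^{-2}$, so Pinsker's inequality bounds the second term. Finally, $\beta/(\beta+D)<\beta\wedge1$. ∎

Regard $z$ as a vector in $\mathbb R^{D+2}$, including the mask bit. Fix an integer $a$ with $\max(K,T)\le2^a\lesssim\log n$, and let $\Omega=[-2^a,2^a]^{D+2}$. A *straight-line program* is a fixed sequence of Boolean gates acting on reusable bit registers.

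**Lemma B.2 (Appending a Program).** Let $k\ge\max(a+2,R)$ be an integer. Consider a straight-line program with $S\ge k$ gates and $Q\ge k$ registers. It reads a point $\bar z$ of the grid of mesh $2^{a+2-k}$, and returns a bit $\gamma(\bar z)$ and a vector $v(\bar z)\in([-R,R]\cap2^{-k}\mathbb Z)^{d_x}$.

Then there are a word $w$ of length $O(SQ)$, a set $\Omega'\subset\Omega$ with $\Pr(z\in\Omega\setminus\Omega')\le2(D+2)2^{-k}$, and a rounding with $\|\bar z-z\|_\infty\le2^{a+2-k}$, such that for all $\theta$ and $z\in\Omega'$,
$$f_{\theta w}(z)=\begin{cases}v(\bar z),&\gamma(\bar z)=1,\\ f_\theta(z),&\gamma(\bar z)=0.\end{cases}$$

*Proof.* **Step 1. Instructions.** Let $\ell$ be an affine form in a token's channels, with coefficients in $\{0,\pm\frac12,\pm1\}$. A block with $W_O=0$ can overwrite a working channel $q$ by $\ell$, since
$$\ell=q+\mathrm{ReLU}(\ell)-\mathrm{ReLU}(-\ell)-\mathrm{ReLU}(q)+\mathrm{ReLU}(-q).$$
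Dropping one term overwrites $q$ by $\mathrm{ReLU}(\ell)$. So addition, subtraction, halving, doubling, minimum and maximum each cost $O(1)$ blocks. We begin by setting all scratch channels to zero.

With $W_K=W_Q=0$, attention adds the token average of one channel to another channel. Repeating this $L+2$ times adds the token sum.

**Step 2. Memory.** Store a stack of bits $\iota_1\iota_2\cdots$ as $q=\sum_j(2\iota_j+1)4^{-j}$. Its top bit is $\iota=\min\{1,\mathrm{ReLU}(4q-2)\}$. Popping is $q\leftarrow4q-2\iota-1$, and pushing is $q\leftarrow(q+2\iota+1)/4$. Two stacks form a tape on which any of $Q$ registers is read or written in $O(Q)$ blocks.

**Step 3. Reading the input.** For $z\in\Omega$, map each coordinate $z_j$ to
$$z_j'=2^{-a-2}z_j+\tfrac14+\varsigma\in[0,1),$$
where $\varsigma\in\{i2^{-2k}:0\le i<2^k\}$ is a common shift. Let $\Omega'$ be the set on which every $z'_j$ has distance at least $2^{-2k}$ from $2^{-k}\mathbb Z$. For a fixed coordinate value, at most two shifts violate this condition. Averaging over shifts gives one with the stated probability bound.

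Process the coordinates one at a time. Each token applies the affine map to the relevant channel, applies ReLU, and takes the minimum with the position indicator of the token holding $z_j$. The token sum then delivers $z_j'$ to every token. Repeat $k$ times
$$\iota\leftarrow\min\{1,\mathrm{ReLU}(2^{2k}(z_j'-\tfrac12))\},\qquad z_j'\leftarrow2z_j'-\iota,$$
pushing each $\iota$ onto the tape. On $\Omega'$ these are exactly the first $k$ binary digits of $z'_j$. Subtracting $\frac14$ from their value and multiplying by $2^{a+2}$ defines $\bar z_j$. This step costs $O(k^2)$ blocks.

**Step 4. Running and writing.** Every token runs the program in $O(SQ)$ blocks, using $\min$ for AND and $1-\iota$ for NOT. Another $O(k)$ gates use its position bits to select its own patch of $v$. Horner's rule converts each coordinate $v_j$ to a real number. The corresponding output channel $o$, untouched so far, is updated by
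$$o\leftarrow\mathrm{clip}_{\gamma R}(v_j)+\mathrm{clip}_{(1-\gamma)R}(o).$$
The final $\mathrm{clip}_R$ gives the claimed output. Only an absolute number of scratch channels is used at any time. ∎

### B.2 Main Proof of Theorem 3.1

**Step 1. Diffused local polynomials.** Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. For an integrable function $e$, define
$$\mathsf T_te(x)=\int e(x')\phi_{\sigma_t}(x-\alpha_tx')\,dx',\qquad\mathsf N_te(x)=\int e(x')\frac{x-\alpha_tx'}{\sigma_t}\phi_{\sigma_t}(x-\alpha_tx')\,dx' .$$
Applied to $p_0(\cdot|c)$, these give $p(z)$ and $p(z)f^*(z)$. Since $\max(\alpha_t^2,\sigma_t^2)\ge\frac12$,
$$|\mathsf T_te|+\|\mathsf N_te\|\lesssim\min\{\alpha_t^{-d_x}\|e\|_\infty,\ \sigma_t^{-d_x}\|e\|_1\}\lesssim\|e\|_\infty+\|e\|_1.\tag{B.1}$$

Partition $\mathcal K\times[0,1]^{d_y}$ into cubes of dyadic side $h$. On each cube let $\tilde p$ be the degree-$k_1$ Taylor polynomial of $p_0$ at its center, and set $\tilde p=0$ for $x\notin\mathcal K$. Treat $p_0(\cdot|\emptyset)$ in the same way; it satisfies Assumption 3.1 without labels.

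For $e=\tilde p(\cdot|c)-p_0(\cdot|c)$, the bound (B.1) is $O(|\mathcal K|h^\beta+n^{-4})$. Take the largest dyadic $h$ that makes it at most $\delta/2$. Then $\tilde p$ has $N=\widetilde O(\delta^{-D/\beta})$ monomial terms.

**Step 2. The program.** Take $k=\lceil C\log n\rceil$ with $C$ large. The program first rounds the mask bit of $\bar z$ and projects its label onto $[0,1]^{d_y}$.

For $t\in[t_0/2,T+1]$, both $\alpha_t^{-1}$ and $\sigma_t^{-1}$ are $O(n)$. Differentiating the kernels shows that $p$ and $pf^*$ are Lipschitz in $(x,t)$ with a constant polynomial in $n$. By the first inequality in (B.1), they are $(\beta\wedge1)$-Hölder in $y$ with such a constant. So replacing $z$ by $\bar z$ changes them by at most $n^{-3}$.

Each coordinate of $\mathsf T_t\tilde p$ and $\mathsf N_t\tilde p$ is a sum of $N$ terms. A term is the product of a bounded hard-wired coefficient, a cell indicator and a monomial in the label, and $d_x$ one-dimensional Gaussian integrals. After an affine substitution, each integral is a combination of $O(1)$ integrals $\int_{q_1}^{q_2}q^je^{-q^2/2}dq$, with $j\le k_1+1$ and coefficients polynomially bounded in $n$.

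To evaluate these to any fixed inverse-polynomial accuracy, truncate the endpoints at $O(\sqrt{\log n})$ and integrate $O(\log n)$ terms of the exponential series. This takes $\mathrm{poly}(k)$ bit operations, as does computing $\alpha_t$ and $\sigma_t$. Each term therefore has a Boolean circuit of size $\mathrm{poly}(k)$.

Add the terms one after another, reusing registers. With $N\,\mathrm{poly}(k)$ gates and $\mathrm{poly}(k)$ registers we obtain $F_1,F_2$ such that
$$|F_1-p(z)|\le\delta,\qquad\|F_2-p(z)f^*(z)\|\le\delta.\tag{B.2}$$
The program returns $\gamma=\mathbf 1\{F_1\ge\lambda/2\}$. When $\gamma=1$, it also returns $v=\mathrm{clip}_R(F_2/F_1)$ to accuracy $n^{-3}$. Lemma B.2 gives $w$ with $|w|=\widetilde O(N)$.

**Step 3. The sets and the error.** Define
$$\Omega''=\Omega'\cap\{x\in\mathcal K\},\qquad A_0=\Omega''\cap\{\gamma=1\},\qquad A=A_0\cup(\Omega'')^c,$$
and put $f^\circ(z)=v(\bar z)$ on $A_0$. Then (3.1) holds and $\Pr(A\setminus A_0)\le n^{-2}$. By (B.2), $\{p>\lambda\}\subset A$.

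On $A_0$ we have $\lambda/4\le p\le\frac32F_1$. Lemma B.1(b) then gives $\|f^*\|\lesssim\sqrt{\log n}$, and
$$\Big\|\frac{F_2}{F_1}-f^*\Big\|=\frac{\|F_2-pf^*+(p-F_1)f^*\|}{F_1}\lesssim\frac{\delta\sqrt{\log n}}{p}.\tag{B.3}$$
Finally, $\mathbb E[\mathbf 1_{A_0}p(z)^{-2}]\le4|\mathcal K|/\lambda$. By Lemma B.1(a), clipping and rounding add only $O(n^{-6})$ to the mean squared error. ∎

### B.3 Global Approximation

**Lemma B.3.** Under Assumption 3.1, some word $w$ has $|w|=\widetilde O(nu_n)$ and $\mathbb E\|f_w-\bar f\|^2=\widetilde O(u_n)$. Under Assumption 3.2, the same holds with $n^{-2b}$ in place of $u_n$.

*Proof.* Apply Theorem 3.1 with $\theta$ empty and $\lambda=4\delta=u_n$, noting that $u_n^{-D/\beta}=nu_n$. Outside $A_0$ the squared error is at most $4M^2$. Lemma B.1(c) gives $\Pr(A_0^c)=\widetilde O(\lambda)$.

Under Assumption 3.2, repeat the construction with $\lambda=1/n$ and $h\asymp n^{-1/(2\beta+D)}$. Expand only $g$, and keep the Gaussian factor in $\tilde p$. Completing the square reduces the integrals to the same form. The length is $\widetilde O(h^{-D})=\widetilde O(n^{1-2b})$.

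Since $g\ge C_3$, we now have $|\tilde p-p_0|\lesssim h^\beta p_0+p_0\mathbf 1_{\mathcal K^c}$. Hence $|F_1-p|\lesssim h^\beta p+n^{-3}$. Again $\{p>\lambda\}\subset A$, and $\lambda/4\le p\le\frac32F_1$ on $A_0$. On that set, Lemma B.1(b) at $\bar z$ gives (B.2) with $\widetilde O(h^\beta)p(z)$ in place of $\delta$. So (B.3) is $\widetilde O(h^\beta)=\widetilde O(n^{-b})$. The complement of $A_0$ contributes $\widetilde O(1/n)$. ∎

## C Proof of Theorem 3.2

### C.1 Auxiliary Lemmas

Define the excess loss $g_\theta=\|f_\theta(z)-\bar\xi\|^2-\|\bar f(z)-\bar\xi\|^2$. Let $g_{\theta,i}$ be its value on the $i$-th training pair.

**Lemma C.1 (Exponential Moment).** Suppose $\Pr(z\in A)>0$, and let $r_A(\theta)=\mathbb E[\|f_\theta-\bar f\|^2\mid z\in A]$. Then
$$\mathbb E[e^{-\eta g_\theta}\mid z\in A]\le e^{-\eta r_A(\theta)/2}.$$

*Proof.* The vectors $f_\theta,\bar f,\bar\xi$ have norm at most $M$. So $|g_\theta|\le4M^2$ and $|g_\theta|\le4M\|f_\theta-\bar f\|$. Also $\mathbb E[g_\theta\mid z]=\|f_\theta-\bar f\|^2$. Since $e^{-q}\le1-q+q^2$ for $|q|\le1$, the expectation is at most $1-\eta r_A+16\eta^2M^2r_A=1-\eta r_A/2$. ∎

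**Lemma C.2 (Local Oracle Inequality).** Suppose nonrandom $w$, $A_0\subset A$ and $f^\circ$ satisfy (3.1) for all $\theta$. Then, at an independent input $z$,
$$\mathbb E\big[\mathbf 1_A\|f_{\hat\theta}-\bar f\|^2\big]\le4\,\mathbb E\big[\mathbf 1_{A_0}\|f^\circ-\bar f\|^2\big]+16M^2\Pr(A\setminus A_0)+\frac{M^2(128\kappa|w|+12)}n .$$

*Proof.* We may assume $q=\Pr(z\in A)>0$. Let $I=\{i:z_i\in A\}$, and let $\mathcal G$ be generated by $I$ and the pairs $(z_i,\xi_i)$ with $i\notin I$. Given $\mathcal G$, the pairs with $i\in I$ are i.i.d. from the law conditioned on $z\in A$.

Define the $\mathcal G$-measurable probability distribution
$$\pi(\theta)\propto\exp\Big(-\eta\sum_{i\notin I}g_{\theta,i}-\kappa|\theta|\Big).$$
Put $S(\theta)=\sum_{i\in I}g_{\theta,i}$ and $V=\sum_\theta\pi(\theta)e^{-\eta S(\theta)}$. Then $\rho=\pi e^{-\eta S}/V$.

By (3.1), $\pi(\theta w)=e^{-\kappa|w|}\pi(\theta)$. Also, for every $\theta$,
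$$S(\theta w)\le G:=\sum_{i=1}^n\big[\mathbf 1_{A_0}(z_i)\,g_{w,i}+4M^2\mathbf 1_{A\setminus A_0}(z_i)\big].$$
The map $\theta\mapsto\theta w$ is injective. Summing over its image gives $V\ge e^{-\kappa|w|-\eta G}$.

Let $V'=\sum_\theta\pi(\theta)\exp(-\eta S(\theta)+\eta|I|r_A(\theta)/2)$. Lemma C.1 gives $\mathbb E[V'\mid\mathcal G]\le1$, so $\mathbb E\log V'\le0$. Jensen's inequality under $\rho$ now yields
$$\frac\eta2\,\mathbb E\big[|I|\,r_A(\hat\theta)\big]\le\mathbb E\log\frac{V'}V\le\kappa|w|+\eta\,\mathbb EG .$$

By Chernoff's bound, $nq\Pr(|I|<nq/2)\le nq\,e^{-nq/8}\le3$. Since $r_A\le4M^2$,
$$nq\,\mathbb E\,r_A(\hat\theta)\le2\,\mathbb E\big[|I|\,r_A(\hat\theta)\big]+12M^2 .$$
Combine the last two displays and divide by $n$. ∎

### C.2 Main Proof of Theorem 3.2

For $\lambda\in[u_n,1]$, set $\delta=\frac14(\lambda/n)^b$. Then $n^{-2}\le\delta\le\lambda/4$. Since $bD/\beta=1-2b$,
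$$\frac{\delta^2}\lambda\asymp\frac{\delta^{-D/\beta}}n\asymp\lambda^{-1}(\lambda/n)^{2b}.$$
Theorem 3.1, Lemma C.2 and Lemma B.1(a) give
$$\mathbb E\big[\mathbf 1\{p>\lambda\}\|f_{\hat\theta}-f^*\|^2\big]=\widetilde O\big(\lambda^{-1}(\lambda/n)^{2b}\big).$$
The laws of $t$ and of the mask imply
$$\mathbb E_y\mathcal R_\lambda(s_\theta;y)\le2\Lambda\,\mathbb E\big[\mathbf 1\{p>\lambda\}\|f_\theta-f^*\|^2\big].\tag{C.1}$$
This proves the first claim. For $\mathcal R_0$, take $\lambda=u_n$. By Lemma B.1(a) and (c), the set $\{p\le u_n\}$ adds $\widetilde O(u_n)$.

For the depth, write
$$\sum_\theta\rho(\theta)2^{|\theta|}=\frac{\sum_\theta2^{|\theta|}\exp(-\kappa|\theta|-\eta\sum_ig_{\theta,i})}{\sum_\theta\exp(-\kappa|\theta|-\eta\sum_ig_{\theta,i})}.$$
By Lemma C.1, the numerator has mean at most $\sum_{j\ge0}2^{-j}=2$. Bound the denominator below by the term of the word $w$ from Lemma B.3. Jensen's inequality gives
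$$(\log2)\,\mathbb E|\hat\theta|\le\log2+\kappa|w|+\eta n\,\mathbb E\|f_w-\bar f\|^2=\widetilde O(nu_n).\qquad∎$$

## D Proofs of Theorems 3.3 and 3.4

### D.1 Auxiliary Lemmas

In this subsection $y$ is fixed and omitted.

**Lemma D.1 (Visits to Low Density).** For $\lambda>0$,
$$\Pr\Big(\min_{t\in[t_0,T]}p_t(x_t)\le\lambda\Big)\le\lceil T\rceil\big(e^{d_x/2}|\mathcal K|\lambda+n^{-4}\big).$$

*Proof.* For $t'<t$, the forward transition density integrates to $e^{d_x(t-t')/2}$ over its starting point. By Bayes' formula,
$$\mathbb E\big[1/p_{t'}(x_{t'})\mid x_t\big]=e^{d_x(t-t')/2}/p_t(x_t).$$
Take $[t_1,t_2]\subset[t_0,T]$ of length at most one. By the Markov property,
$$N_t=\mathbf 1_{\mathcal K}(x_{t_2})\,e^{-d_x(t_2-t)/2}/p_t(x_t)$$
is a continuous nonnegative martingale as $t$ decreases from $t_2$ to $t_1$. Its mean is $|\mathcal K|$.

If $x_{t_2}\in\mathcal K$ and $p_t(x_t)\le\lambda$, then $N_t\ge e^{-d_x/2}/\lambda$. By Doob's inequality, this happens somewhere in the interval with probability at most $e^{d_x/2}|\mathcal K|\lambda$. Add $\Pr(x_{t_2}\notin\mathcal K)$ and cover $[t_0,T]$ by $\lceil T\rceil$ intervals. ∎

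**Lemma D.2 (Stopped Girsanov Bound).** Let $s$ be bounded and measurable, and let $\lambda_1>\dots>\lambda_J\ge0$. Put $m_0=1$ and $m_k=\Pr(\min_{t\in[t_0,T]}p_t(x_t)\le\lambda_k)$. For every $u\in[0,1]$,
$$\Delta_u(\widehat P,P_0)\le4\sum_{k=1}^J\sqrt{(u\wedge m_{k-1})\mathcal R_{\lambda_k}}+4J\sum_{k=1}^J\mathcal R_{\lambda_k}+2m_J+2\epsilon_n .$$
In particular, $J=1$ and $\lambda_1=0$ give
$$\Delta_u(\widehat P,P_0)\le4\sqrt{u\mathcal R_0}+4\mathcal R_0+2\epsilon_n.\tag{D.1}$$

*Proof.* **Step 1. Path laws.** Let $\bar T=T-t_0$, and let $\mathbb P$ be the law of $(x_{T-r})_{r\le\bar T}$. It solves the SDE in (2.1) with the true score and initial law $P_T$ (Haussmann and Pardoux, 1986). Let $\mathbb Q$ be the law with score $s$ and the same initial law.

On $[t_0,T]$ we have $-\log p_t(x)\le C_n(1+\|x\|^2)$ for a finite $C_n$. So Lemma B.1(b) shows that both drifts have linear growth. An SDE with unit diffusion and a measurable drift of linear growth has a unique law, equivalent to that of Brownian motion with the same initial law (Karatzas and Shreve, 1991, Corollary 3.5.16 and Section 5.3.B).

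Let $\Phi_r$ be the density process of $\mathbb P$ with respect to $\mathbb Q$, and let $e_r$ be the true score minus $s$ along the path. By Girsanov's theorem, under $\mathbb P$,
$$\log\Phi_r=\int_0^r\langle e_{r'},dW_{r'}\rangle+\frac12\int_0^r\|e_{r'}\|^2dr' .$$
The stochastic integral is a square-integrable martingale.

**Step 2. Intermediate laws.** Set $\tau_0=0$ and, for $k\ge1$,
$$\tau_k=\inf\{r:p_{T-r}(Y_r)\le\lambda_k\}\wedge\bar T .$$
Let $G_k=\{\tau_k<\bar T\}$ and $d\mathbb Q_k=\Phi_{\tau_k}d\mathbb Q$. Then $\mathbb Q_0=\mathbb Q$, and $\mathbb Q_k$ agrees with $\mathbb P$ on events determined by time $\tau_k$. We need three consequences.

1. The measures $\mathbb Q_{k-1}$ and $\mathbb Q_k$ coincide outside $G_{k-1}$. Both give $G_{k-1}$ mass $\mathbb P(G_{k-1})\le m_{k-1}$.
2. The measures $\mathbb Q_J$ and $\mathbb P$ coincide outside $G_J$, so $\mathrm{TV}(\mathbb Q_J,\mathbb P)\le m_J$.
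3. Before $\tau_k$ the density exceeds $\lambda_k$. Hence $H_k^2:=\int(\sqrt{d\mathbb Q_k}-\sqrt{d\mathbb Q_{k-1}})^2$ satisfies
$$H_k^2\le\mathrm{KL}(\mathbb Q_k\|\mathbb Q_{k-1})=\mathbb E_{\mathbb P}\log\frac{\Phi_{\tau_k}}{\Phi_{\tau_{k-1}}}=\frac12\mathbb E_{\mathbb P}\int_{\tau_{k-1}}^{\tau_k}\|e_r\|^2dr\le\mathcal R_{\lambda_k}.$$

**Step 3. Following one event.** Suppose $P_0(E)\le u$, and let $F=\{Y_{\bar T}\in E\}$. Let $\Gamma$ be the sum of the absolute successive differences in the list
$$\widehat P(E),\quad\mathbb Q_0(F),\ \dots,\ \mathbb Q_J(F),\quad\mathbb P(F)=P_{t_0}(E),\quad P_0(E).\tag{D.2}$$
Every entry is at most $u+\Gamma$. By item 1 and Cauchy–Schwarz on $F\cap G_{k-1}$,
$$|\mathbb Q_k(F)-\mathbb Q_{k-1}(F)|\le2H_k\sqrt{m_{k-1}\wedge(u+\Gamma)}\le2H_k\big(\sqrt{m_{k-1}\wedge u}+\sqrt\Gamma\big).$$
The first and last differences in (D.2) total at most $\epsilon_n$. With item 2,
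$$\Gamma\le2\sum_kH_k\sqrt{m_{k-1}\wedge u}+2\sqrt\Gamma\sum_kH_k+m_J+\epsilon_n .$$
Now use $2\sqrt\Gamma\sum_kH_k\le\Gamma/2+2J\sum_kH_k^2$, item 3, and $|\widehat P(E)-P_0(E)|\le\Gamma$. ∎

### D.2 Main Proof of Theorem 3.3

Take $\lambda_k=2^{-k}$ and $J=\lfloor\log_2(1/u_n)\rfloor$, so that $u_n\le\lambda_J<2u_n$. Lemma D.1 gives $m_{k-1}=\widetilde O(\lambda_k)$ and $m_J=\widetilde O(u_n)$, uniformly in $y$.

Let $a_k=\lambda_k^{-1}(\lambda_k/n)^{2b}$. Since $0<2b<1$, for every $u$,
$$(u\wedge\lambda_k)\,a_k\le u^{2b}\lambda_k^{1-2b}a_k=(u/n)^{2b},\qquad a_k\le u_n .$$
Put $X_k=\mathcal R_{\lambda_k}(s_{\hat\theta};y)/a_k$. Apply Lemma D.2 with $u=P_0(E|y)$, and recall that $\epsilon_n=o(u_n)$. For every realization of $(\hat\theta,y)$ and every event $E$,
$$|\widehat P(E|y)-P_0(E|y)|\le C\log^Cn\,\Big[\big(P_0(E|y)/n\big)^b+u_n\Big]\Big[1+\sum_{k=1}^J\big(\sqrt{X_k}+X_k\big)\Big].$$
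The last factor does not depend on $E$. By Theorem 3.2, its expectation is $\widetilde O(1)$. ∎

### D.3 Proof of Theorem 3.4

Let $r(\theta)=\mathbb E\|f_\theta-\bar f\|^2$ and $\bar S(\theta)=\sum_i\mathbb E[g_\theta\mid x_{0,i},y_i]$. Conditional Jensen and Lemma C.1 give $\mathbb Ee^{-\eta\bar S(\theta)}\le e^{-\eta nr(\theta)/2}$. There are at most $e^{\kappa m}$ words of length at most $m$, so
$$\mathbb E\max_{|\theta|\le m}\big[\eta nr(\theta)/2-\eta\bar S(\theta)\big]\le\kappa m .$$

Up to a term free of $\theta$, the loss $\|f_\theta-\xi\|^2$ equals $g_\theta-2\langle f_\theta,\xi-\bar\xi\rangle$. Let $w$ be the word from Lemma B.3, which has $|w|\le m$. Minimality gives $\bar S(\check\theta)\le\bar S(w)+4nM\,\mathbb E\|\xi-\bar\xi\|$. Therefore
$$\mathbb E\,r(\check\theta)\le2r(w)+\frac{2\kappa m}{\eta n}+O(Mn^{-4}).$$
Lemmas B.3 and B.1(a), with (C.1), give both score bounds. The distribution bounds follow from (D.1) and Jensen's inequality. ∎

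## E Proof of Theorem 3.5

We use Assouad's method inside a region of mass at most $u$.

**Step 1. The family.** Fix smooth densities $\psi_0$ and $\psi_1$, supported in $[4,5]^{d_x}$ and $[-1,2]^{d_x}$ respectively, with $\psi_1\ge c_0>0$ on $[0,1]^{d_x}$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^D)$ with $|\varphi|\le1$ and $\int\varphi(x,y)\,dx=0$ for all $y$.

Let $\varepsilon=\min\{u,(u/n)^b\}$ and $m=\lceil\varepsilon^{-1/\beta}\rceil$. For signs $\omega_j$ indexed by $j\in\{0,\dots,m-1\}^D$, define
$$p_\omega(x|y)=(1-u)\psi_0(x)+u\psi_1(x)+c_1m^{-\beta}\sum_j\omega_j\,\varphi\big(m(x,y)-j\big),$$
where $0<c_1\le c_0/2$ is a small constant.

Since $m^{-\beta}\le u$, this is a conditional density, and $p_\omega\ge c_0u/2$ on the unit cube. The bumps have disjoint supports and amplitude $c_1m^{-\beta}$, so the Hölder norm is bounded uniformly in $m,u,\omega$. The support lies in a fixed compact set. Thus Assumption 3.1 holds for large $B,C_1$.

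**Step 2. Neighbors.** If two sign vectors differ in one place, the $\chi^2$ divergence between their single-observation laws is at most
$$\frac{8c_1^2\,m^{-(2\beta+D)}}{c_0u}\le\frac{8c_1^2}{c_0n},$$
because $m^{-(2\beta+D)}\le\varepsilon^{1/b}\le u/n$. For small $c_1$, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality put their $n$-sample laws within TV distance $\frac12$.

**Step 3. The loss.** For every $y$, each subset of $[0,1]^{d_x}$ has $P_\omega(\cdot|y)$-probability at most $u$. Let $\ell_j(\omega_j)$ be the variation norm of $(\widehat P-P_\omega)(dx|y)\,dy$ on the $j$-th open cell. It depends on $\omega$ only through $\omega_j$. The Hahn decomposition and the triangle inequality give
$$\mathbb E_y\Delta_u\ge\frac12\sum_j\ell_j(\omega_j),\qquad\ell_j(1)+\ell_j(-1)\ge2c_1m^{-\beta-D}\|\varphi\|_1 .$$
Average over $\omega$, pairing neighbors in each coordinate and using Step 2. The average risk is at least $c_1\|\varphi\|_1m^{-\beta}/4\gtrsim\varepsilon$. This proves the first claim.

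**Step 4. The score.** Suppose $\hat s$ has worst-case risk $q$. Replace it by $\mathrm{clip}_R(\sigma_t\hat s)/\sigma_t$, which is bounded. By Lemma B.1(a), its worst-case risk is $q'\le2q+\widetilde O(n^{-8})$. Run (2.1) with this score. The first claim at $u=u_n$, together with (D.1), gives
$$u_n\lesssim\sqrt{u_nq'}+q'+o(u_n).$$
Hence $q'\gtrsim u_n$, and so $q\gtrsim u_n$. ∎

## F Proof of Theorem 4.1

The process $\zeta_t=U^\top x_t$ is the forward process in $\mathbb R^{d_0}$. The orthogonal part $(I-UU^\top)x_t=\sigma_t(I-UU^\top)\xi$ is independent of it. As in Chen et al. (2023a),
$$f^*(x,c,t)=Uf^\zeta(U^\top x,c,t)+(I-UU^\top)x/\sigma_t,\tag{F.1}$$
where $f^\zeta$ is the optimal noise predictor for $\zeta_t$.

Redefine $p(z)=p_t^\zeta(U^\top x|c)$, and use this function in all superlevel sets and stopping times. Take $\mathcal K\subset\mathbb R^{d_0}$. Lemma B.1(b), (c), the bound on $\mathrm{TV}(P_0,P_{t_0})$, and Lemma D.1 apply to $\zeta_t$. Lemma B.1(a) and the bound on $\mathrm{TV}(P_T,N(0,I))$ still hold in $\mathbb R^{d_x}$.

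**Approximation.** Hard-wire $O(\log n)$ digits of each entry of $U$. The program computes $U^\top\bar x$, evaluates the latent $F_1,F_2$, and uses the same gate. It returns
$$\mathrm{clip}_R\big(UF_2/F_1+(I-UU^\top)\bar x/\sigma_{\bar t}\big).$$
The added linear operations are accurate to any fixed inverse power of $n$.

In $\Omega''$, replace $\{x\in\mathcal K\}$ by $\{U^\top x\in\mathcal K\}$. Gaussian tails still give $\Pr(z\notin\Omega'')\le n^{-2}$. Integrating over $U^\top x$ gives $\mathbb E[\mathbf 1_{A_0}p^{-2}]\le4|\mathcal K|/\lambda$. By (F.1) and (B.3), Theorem 3.1 holds with $D=d_0+d_y$.

**Estimation.** Lemma C.2 makes no assumption on the data law, so Theorem 3.2 holds with this $D$. By (F.1) the true score has linear growth. Steps 1 and 2 of Lemma D.2 therefore apply on the ambient path space.

For an event $\{U^\top x\in E\}$, the last difference in (D.2) is at most $\mathrm{TV}(P_0^\zeta,P_{t_0}^\zeta)$. Appendix D.2 then proves the first claim.

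For $E=\{\|(I-UU^\top)x\|>M/n\}$, we have $P_{t_0}(E|y)\le\Pr(\|\xi\|_\infty>R)\le u_n$. End the list (D.2) at $P_{t_0}(E)$ and take $u=u_n$. The same computation gives $\mathbb E\widehat P(E|y)=\widetilde O(u_n)$. ∎
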